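\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\intr}{int}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]

\title{A Short Proof of Last-Iterate Convergence\\ in Monotone Games under Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Dong, Wang and Yu on uncoupled learning in monotone games with bandit feedback. For their algorithm and step sizes, the expected Bregman divergence between a Nash equilibrium and the last iterate is $O(T^{-1/4}\log T)$, and it is $O(T^{-1/2}\log T)$ in the strongly monotone case. One recursion gives both rates. The proof needs no Newton decrement, no case distinction on the position of the equilibrium, and no smoothness in the opponents' actions. We make explicit two conditions on the regularizer that the original proof uses and its statement omits, and we show that neither can be dropped.
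\end{abstract}

\section{Introduction}

We consider players who repeatedly choose actions in an unknown convex game, each observing only the cost that it pays. The goal is for their current strategies, rather than their time averages, to approach a Nash equilibrium.

\citet{dong} treat this problem by mirror descent with two regularizers: a barrier $h$, and a convex function $p$ that reflects the curvature of the game. Their main result, Theorem 5.1, bounds the divergence $D_p$ between an equilibrium and the last iterate.\footnote{All numbering and comparisons refer to the arXiv version of August 2024.} Its proof rests on six lemmas, four of them taken from earlier work. Much of the effort goes into equilibria near the boundary, where $h$ blows up. The players are divided into two classes, the equilibrium is moved for one class, and the effect of this move is tracked through the gradients and through $D_p$. This raises a question:
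\begin{center}
\textit{Can both rates be obtained from one elementary recursion,\\ without perturbing the equilibrium condition?}
\end{center}

We show that they can. Our contributions are the following.
\begin{itemize}
\item We simplify the proof in three places.
\begin{itemize}
\item We average two drift inequalities, one at the equilibrium and one at the starting point. An exact identity then replaces the perturbation argument.
\item We bound the minimum \emph{value} of the update's objective, so its minimizer never has to be located.
\item We apply monotonicity at the profile actually played. The opponents' exploration then causes no bias.
\end{itemize}
\item We obtain explicit constants and cover regularizers, such as $p(x)=x^4$, to which the original stability argument does not apply.
\item We show by counterexamples that the original statement needs additional conditions on $p$, and that its hidden constant must depend on the instance. These examples play no part in the proof.
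\end{itemize}
Table~\ref{tab} compares the two arguments.

\section{Related Works}

\paragraph{Monotone games}
For strongly monotone games with bandit feedback, \citet{bravo} obtained the rate $T^{-1/3}$. \citet{drus} gave a short proof of the rate $T^{-1/2}$ for projected gradient play, assuming a Lipschitz Jacobian. \citet{ba} reached $\tilde O(T^{-1/2})$ with a barrier and a quadratic regularizer, using the Newton decrement and the Minkowski function. \citet{dong} extended that analysis to general $p$, and theirs is the only earlier argument we know that addresses both rates. More recent results for matrix games \citep{fiegel} and bilinear games \citep{maiti} concern other algorithms and measure the duality gap.

\paragraph{Techniques}
The one-point estimator and its analysis by the divergence theorem are due to \citet{flaxman}. Ellipsoidal sampling comes from \citet{abernethy} and \citet{hazan}. Pulling a comparator toward the center is a standard device in these works; see also \citet{lattimore}. The weights in our potential are those of \citet{ba} and \citet{dong}. The facts about barriers in Lemma~\ref{lem:barrier} are classical \citep{nn,nesterov}, and we include their proofs. Bounding a mirror step through its optimal value is also a familiar idea in online learning. Our treatment of the bias is close in spirit to \citet{tk19,tk23}, who carry monotonicity and stability properties through Gaussian smoothing. What we add is the way these ideas are combined.

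\begin{table}[t]
\centering\small
\caption{The steps of the two proofs.}\label{tab}
\begin{tabular}{l|l|l}
\toprule
Step & \citet{dong} & This paper\\
\midrule
Boundary equilibria & two classes of players, perturbation bounds & one convex combination\\
Stability & Newton decrement for $h+\lambda p$ & a scalar inequality\\
Bias & smoothness in all actions & smoothness in the own action\\
The two rates & assembled separately & one recursion\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

There are $n$ players. Player $i$ acts in a compact convex set $\X_i\subset\mathbb R^d$ with nonempty interior and diameter at most $B$. Its cost is $c_i:\X\to[0,1]$, where $\X=\prod_i\X_i$. We write $F_i=\nabla_i c_i$ and $F=(F_1,\dots,F_n)$. Unmarked norms are Euclidean or operator norms. The assumption on the game is that of \citet{dong}.

\begin{asmp}\label{a:game}
Each $c_i$ is continuous, and is convex and differentiable in $x_i$. The gradient $F_i$ is bounded and is $\ell_i$-Lipschitz in $x_i$. The operator $F$ is monotone: $\ip{F(x)-F(y)}{x-y}\ge0$ on $\X$.
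\end{asmp}

Put $L=\sum_i\ell_i$. A profile $x^*$ is a \emph{Nash equilibrium} if each $x_i^*$ minimizes $c_i(\cdot,x^*_{-i})$. Adding the players' first-order conditions gives
\begin{equation}\label{eq:vi}
\ip{F(x^*)}{y-x^*}\ge0\qquad\text{for all }y\in\X.
\end{equation}
The Bregman divergence of $f$ is $D_f(y,x)=f(y)-f(x)-\ip{\nabla f(x)}{y-x}$. For profiles, divergences are summed over the players and gradients are stacked.

\section{Algorithm}

\paragraph{Regularizers}
Each player has a $\nu$-self-concordant barrier $h$ for $\X_i$ and a twice differentiable function $p$ on $\X_i$. We require $\mu I\preceq\nabla^2p\preceq\zeta I$ with $\mu\ge0$, and $D_p(y_i,x_i)\le C_p$ on $\X_i$.

\begin{defn}
A convex $C^3$ function $h$ on $\intr\X_i$ is \emph{self-concordant} if it tends to $+\infty$ at the boundary and $|\nabla^3h(x)[v,v,v]|\le2\|v\|_x^3$, where $\|v\|_x^2=v^\top\nabla^2h(x)v$. It is a \emph{$\nu$-self-concordant barrier} if also $\ip{\nabla h(x)}{v}^2\le\nu\|v\|_x^2$.
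\end{defn}

\paragraph{Ellipsoidal estimator and update}
We analyze Algorithm 1 of \citet{dong} without change. Given $\kappa>0$ and $\eta_t,\delta_t\in(0,1]$, write
\[
\lambda_t=(t+1)\eta_t,\qquad D_t=D_h+\kappa\lambda_tD_p.
\]
Player $i$ starts at $x_i^1=\argmin h$. In round $t$ it draws $z_i^t$ uniformly from the unit sphere of $\mathbb R^d$, independently of all other draws. It then plays $\hat x_i^t$, observes $c_i(\hat x^t)$ and updates:
\begin{align*}
A_i^t&=\left(\nabla^2h(x_i^t)+\lambda_t\nabla^2p(x_i^t)\right)^{-1/2},&
\hat x_i^t&=x_i^t+\delta_tA_i^tz_i^t,\\
\hat g_i^t&=\frac d{\delta_t}\,c_i(\hat x^t)(A_i^t)^{-1}z_i^t,&
x_i^{t+1}&=\argmin_{y\in\intr\X_i}\left\{\eta_t\ip{\hat g_i^t}{y}+D_t(y,x_i^t)\right\}.
\end{align*}
Lemma~\ref{lem:barrier}(i) shows that $A_i^t$ exists and that $\hat x_i^t\in\X_i$.

\paragraph{Two conditions on $p$}
The first condition ties $p$ to the game.

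\begin{asmp}\label{a:curv}
The operator $F-\kappa\nabla p$ is monotone.
\end{asmp}

\citet{dong} state only its consequence that $c_i-\kappa p$ is convex in $x_i$. Their proof uses the full condition when Lemma J.1 invokes Lemma J.3.

The second condition ties the Hessian of $p$, which shapes the samples, to the divergence of $p$, which restrains the update.

\begin{asmp}\label{a:reg}
At least one of the following holds.
\begin{itemize}
\item[(a)] For some $M$, we have $(y-x)^\top\nabla^2p(x)(y-x)\le MD_p(y,x)$ for all $i$ and all $x,y\in\X_i$.
\item[(b)] The function $h+\lambda_tp$ is self-concordant for every player and every $t$.
\end{itemize}
\end{asmp}

Condition (b) is what the proof of their Lemma J.2 takes for granted. We keep it so as to cover every case that their argument covers.

Condition (a) is easier to check. \emph{It always holds when $\mu>0$}, with $M=2\zeta/\mu$. It also holds for every convex polynomial, with $M$ depending only on the degree. Indeed, $D_p(x+v,x)=\int_0^1(1-s)|q(s)|\,ds$ for $q(s)=v^\top\nabla^2p(x+sv)v$. This integral is a norm on polynomials of bounded degree, so it controls $q(0)$. By contrast, (b) fails for $p(x)=x^4$ on $[-1,1]$ as $\lambda_t\to\infty$. At $x=\lambda_t^{-1/2}$, the second derivative of $h+\lambda_tp$ stays bounded and the third does not.

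These conditions enter the bound through one constant:
\[
K=\begin{cases}
1+M/\kappa&\text{under (a)},\\
1&\text{under (b), if }\kappa\ge1,\\
(1+B\sqrt\zeta)/\kappa^2&\text{under (b), if }\kappa<1.
\end{cases}
\]

\section{Convergence to Nash Equilibrium}

\subsection{Last-Iterate Rates}

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{a:game}, \ref{a:curv} and \ref{a:reg} hold, the last being automatic if $\mu>0$. Take $\eta_t=t^{\gamma-1}/(2d)$, where
\[
(\gamma,\ \delta_t,\ W)=\begin{cases}
\left(1/4,\ t^{-1/4},\ 3LB^2/d\right)&\mu=0,\\
\left(1/2,\ 1,\ 7L^2/(\kappa\mu^2)\right)&\mu>0.
\end{cases}
\]
Then, for every Nash equilibrium $x^*$ and every $T\ge1$,
\[
\EE\left[\sum_{i=1}^nD_p(x_i^*,x_i^{T+1})\right]\le
\frac{2d\,(n\nu+nK+W)(1+\log T)}{\kappa T^\gamma}+\frac{nC_p}{T^\gamma}+\frac{4(n+LB^2)}{\kappa T}.
\]
\end{thm}

The step sizes, the error measure and both rates, including the power of the logarithm, are those of \citet[Theorem 5.1]{dong}.

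The complete proof is in Appendices~\ref{app:main} and \ref{app:lem}, and its idea is as follows. A step increases $D_t(y,\cdot)$ by at most a linear term plus $O(1/t)$. For $y=x^*$, the expected linear term pays for the growth of the weight $\lambda_t$. We cannot take $y=x^*$, since $h(x^*)$ may be infinite, so we take $u=(1-\epsilon)x^*+\epsilon x^1$. Now
\begin{equation}\label{eq:mix}
(1-\epsilon)D_p(x^*,x)+\epsilon D_p(x^1,x)-D_p(u,x)=(1-\epsilon)p(x^*)+\epsilon p(x^1)-p(u),
\end{equation}
and the right side does not depend on $x$. Hence only the barrier needs the moved point $u$. Both $D_p$ and the equilibrium condition can be used at $x^*$ itself.

\subsection{Comparison with the Original Statement}

For $\mu=0$ and $K=O(1)$, Theorem~\ref{thm:main} implies the printed bound of \citet{dong} with a universal constant. It saves a factor $\sqrt n$ in the term with $LB^2$ and a factor $d$ in the term with $C_p$. Their Lemma J.2 is written for (b) with $\kappa=1$, where $K=1$.

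For $\mu>0$, their printed bound is
\begin{equation}\label{eq:printed}
O\left(\frac{nd(\nu+1)\log T+nBL}{\kappa\sqrt T}+\frac{nd\zeta B}{T}+\frac{ndC_p}{\sqrt T}+\frac{BL\log T}{\kappa\mu\sqrt T}\right).
\end{equation}
We prove this with a constant that depends on the instance, and we do not reproduce its coefficients. Our leading term contains $K$, and it has $dL^2/(\kappa\mu)^2$ in place of $BL/(\kappa\mu)$. The printed coefficient comes from bounding the bias by $\ell_i\sum_j\|A_j^t\|^2$, whereas the lemma invoked there, Lemma J.5, gives $\ell_i(\sum_j\|A_j^t\|^2)^{1/2}$.

The next result shows that the statement is false under a more literal reading. It is proved in Appendix~\ref{app:ex}.

\begin{prop}\label{prop:ex}
Take the step sizes of Theorem~\ref{thm:main} and keep Assumption~\ref{a:game}.
\begin{itemize}
\item[(i)] If Assumption~\ref{a:curv} is weakened to convexity of $c_i-\kappa p$ in $x_i$, then $\EE D_p(x^*,x^t)$ need not tend to zero, even for quadratic $p$.
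\item[(ii)] Even under all three assumptions, \eqref{eq:printed} does not hold with a universal constant.
\item[(iii)] If Assumption~\ref{a:reg} is dropped, there is an instance with $\mu=0$ and $p\in C^2$ in which $\EE D_p(x^*,x^t)\ge t^{-2/9}$ for infinitely many $t$.
\end{itemize}
\end{prop}

\section{Conclusion}

Both last-iterate rates of \citet{dong} follow from a one-step inequality, a drift inequality and a convex combination. The argument also shows which properties of $p$ the rates rely on. We have not tried to optimize the dependence on $L/(\kappa\mu)$, and we have not examined the other theorems of that paper.

\begin{thebibliography}{99}\small

\bibitem[Abernethy et~al.(2008)]{abernethy}
Abernethy, J., Hazan, E., and Rakhlin, A. (2008). Competing in the dark: An efficient algorithm for bandit linear optimization. In \emph{Conference on Learning Theory}.

\bibitem[Ba et~al.(2025)]{ba}
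Ba, W., Lin, T., Zhang, J., and Zhou, Z. (2025). Doubly optimal no-regret online learning in strongly monotone games with bandit feedback. \emph{Operations Research}. arXiv:2112.02856.

\bibitem[Bravo et~al.(2018)]{bravo}
Bravo, M., Leslie, D., and Mertikopoulos, P. (2018). Bandit learning in concave $N$-person games. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Dong et~al.(2024)]{dong}
Dong, J., Wang, B., and Yu, Y. (2024). Uncoupled and convergent learning in monotone games under bandit feedback. arXiv:2408.08395. Conference version in \emph{Advances in Neural Information Processing Systems}, 2025.

\bibitem[Drusvyatskiy et~al.(2022)]{drus}
Drusvyatskiy, D., Fazel, M., and Ratliff, L.~J. (2022). Improved rates for derivative free gradient play in strongly monotone games. In \emph{Conference on Decision and Control}.

\bibitem[Fiegel et~al.(2026)]{fiegel}
Fiegel, C., M\'enard, P., Kozuno, T., Valko, M., and Perchet, V. (2026). Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242.

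\bibitem[Flaxman et~al.(2005)]{flaxman}
Flaxman, A.~D., Kalai, A.~T., and McMahan, H.~B. (2005). Online convex optimization in the bandit setting: Gradient descent without a gradient. In \emph{Symposium on Discrete Algorithms}.

\bibitem[Hazan and Levy(2014)]{hazan}
Hazan, E. and Levy, K. (2014). Bandit convex optimization: Towards tight bounds. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Lattimore(2024)]{lattimore}
Lattimore, T. (2024). Bandit convex optimisation. arXiv:2402.06535.

\bibitem[Maiti et~al.(2026)]{maiti}
Maiti, A., Zhang, C.~J., Jamieson, K., Morgenstern, J.~H., Panageas, I., and Ratliff, L.~J. (2026). Efficient uncoupled learning dynamics with $\tilde O(T^{-1/4})$ last-iterate convergence in bilinear saddle-point problems over convex sets under bandit feedback. arXiv:2602.21436.

\bibitem[Nesterov(2004)]{nesterov}
Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.

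\bibitem[Nesterov and Nemirovskii(1994)]{nn}
Nesterov, Y. and Nemirovskii, A. (1994). \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM.

\bibitem[Tatarenko and Kamgarpour(2019)]{tk19}
Tatarenko, T. and Kamgarpour, M. (2019). Learning Nash equilibria in monotone games. In \emph{Conference on Decision and Control}.

\bibitem[Tatarenko and Kamgarpour(2023)]{tk23}
Tatarenko, T. and Kamgarpour, M. (2023). Convergence rate of learning a strongly variationally stable equilibrium. arXiv:2304.02355.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Set $\epsilon=1/(T+1)$ and
\[
u=(1-\epsilon)x^*+\epsilon x^1\in\intr\X,\qquad V(x)=(1-\epsilon)D_p(x^*,x)+\epsilon D_p(x^1,x).
\]
By \eqref{eq:mix}, $V-D_p(u,\cdot)$ is constant. Lemma~\ref{lem:step} with $y=u$ therefore reads
\[
D_h(u,x^{t+1})+\kappa\lambda_tV(x^{t+1})\le D_h(u,x^t)+\kappa\lambda_tV(x^t)-\eta_t\ip{\hat g^t}{x^t-u}+\frac{nK}t.
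\]
Let $g^t$ be the conditional mean of $\hat g^t$ given the past. Averaging the inequalities of Lemma~\ref{lem:drift} at $x^*$ and at $y=x^1$, with weights $1-\epsilon$ and $\epsilon$, gives
\[
\eta_t\ip{g^t}{x^t-u}\ge\kappa\eta_tV(x^t)-\frac Wt-\epsilon\eta_t(n+LB^2).
\]
With $\lambda_0=\eta_1$, we have $\lambda_t-\eta_t=t\eta_t\le\lambda_{t-1}$. So $\Phi_t=\EE[D_h(u,x^t)+\kappa\lambda_{t-1}V(x^t)]$ satisfies
\[
\Phi_{t+1}\le\Phi_t+\frac{nK+W}t+\epsilon\eta_t(n+LB^2).
\]
Since $\nabla h(x^1)=0$, Lemma~\ref{lem:barrier}(iii) gives $\Phi_1\le n\nu\log(T+1)+\kappa\eta_1nC_p$. Since $(1-\epsilon)\lambda_T=T\eta_T$, we have $\Phi_{T+1}\ge\kappa T\eta_T\,\EE D_p(x^*,x^{T+1})$. Summing over $t\le T$ and using $\sum_{t\le T}\eta_t\le4T\eta_T$, we get
\[
\kappa T\eta_T\,\EE D_p(x^*,x^{T+1})\le(n\nu+nK+W)(1+\log T)+\kappa\eta_1nC_p+4\eta_T(n+LB^2).
\]
Divide by $\kappa T\eta_T=\kappa T^\gamma/(2d)$.
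\end{proof}

\section{Auxiliary Lemmas}\label{app:lem}

\begin{lem}[Classical facts about barriers]\label{lem:barrier}
Let $h$ be self-concordant and let $x\in\intr\X_i$.
\begin{itemize}
\item[(i)] We have $\nabla^2h(x)\succ0$, and $x+v\in\X_i$ whenever $\|v\|_x\le1$.
\item[(ii)] For $y\in\intr\X_i$ and $0\le a\le1/2$, we have $a\|y-x\|_x\le D_h(y,x)+a^2$.
\item[(iii)] If $h$ is a $\nu$-self-concordant barrier, $y\in\X_i$ and $0<\epsilon\le1$, then $h((1-\epsilon)y+\epsilon x)\le h(x)+\nu\log(1/\epsilon)$.
\end{itemize}
\end{lem}

\begin{proof}
For $v\ne0$, let $q(s)=v^\top\nabla^2h(x+sv)v$ and $r=\|v\|_x$. Self-concordance says that $|(q^{-1/2})'|\le1$ wherever $q>0$. So $q$ is either positive on the whole chord or identically zero, and the blow-up of $h$ excludes the second case. For $s\ge0$ it follows that $q(s)\ge r^2/(1+sr)^2$, and that $q(s)\le r^2/(1-sr)^2$ when $sr<1$.

By the upper bound, $h(x+sv)$ cannot blow up before $s=1/r$. This proves (i). By the lower bound with $v=y-x$,
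\[
D_h(y,x)-ar=\int_0^1(1-s)q(s)\,ds-ar\ge(1-a)r-\log(1+r)\ge a+\log(1-a)\ge-a^2,
\]
where the middle inequality minimizes over $r$. This proves (ii).

The inequality $\nabla h\nabla h^\top\preceq\nu\nabla^2h$ says that $e^{-h/\nu}$ is concave. This function extends continuously by zero to the boundary and is nonnegative. Its value at $(1-\epsilon)y+\epsilon x$ is thus at least $\epsilon e^{-h(x)/\nu}$, which is (iii).
\end{proof}

The next two lemmas are stated in the setting of Theorem~\ref{thm:main}.

\begin{lem}[One step]\label{lem:step}
For every $y\in\intr\X$,
\[
D_t(y,x^{t+1})\le D_t(y,x^t)-\eta_t\ip{\hat g^t}{x^t-y}+nK/t.
\]
\end{lem}

\begin{proof}
Fix a player, write $x=x_i^t$, and let $f(y)=\eta_t\ip{\hat g_i^t}{y-x}+D_t(y,x)$ on $\intr\X_i$. This function differs from $h+\kappa\lambda_tp$ by an affine function, and $\nabla f(x_i^{t+1})=0$. Hence $f(y)=f(x_i^{t+1})+D_t(y,x_i^{t+1})$, and it suffices to prove that $f\ge-K/t$ everywhere.

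Let $v=y-x$, $r=\|v\|_x$ and $s=(\lambda_tv^\top\nabla^2p(x)v)^{1/2}$. Both schedules have $a:=d\eta_t/\delta_t=1/(2\sqrt t)$. As $|c_i|\le1$,
\begin{equation}\label{eq:split}
\eta_t\left|\ip{\hat g_i^t}{v}\right|\le a\|(A_i^t)^{-1}v\|=a\sqrt{r^2+s^2}\le ar+as.
\end{equation}
Lemma~\ref{lem:barrier}(ii) gives $ar\le D_h(y,x)+a^2$. Under (a),
\[
as\le a\sqrt{M\lambda_tD_p(y,x)}\le\kappa\lambda_tD_p(y,x)+a^2M/(4\kappa),
\]
and so $f(y)\ge-K/t$.

Under (b), put $k=\min\{1,\kappa\}$. If $t\ge k^{-2}$, apply Lemma~\ref{lem:barrier}(ii) to $h+\lambda_tp$ with $a/k$ in place of $a$. Multiplying by $k$ gives $a\sqrt{r^2+s^2}\le D_t(y,x)+a^2/k$, which suffices. Otherwise $\kappa<1$ and $t<\kappa^{-2}$. Then $\lambda_t\le t$ gives $as\le B\sqrt\zeta\le B\sqrt\zeta/(\kappa^2t)$, and we use this in \eqref{eq:split}.
\end{proof}

\begin{lem}[Drift]\label{lem:drift}
Let $g^t$ be the conditional mean of $\hat g^t$ given the first $t-1$ rounds. Then
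\begin{align}
\ip{g^t}{x^t-y}&\ge\kappa D_p(y,x^t)-(n+LB^2)\qquad\text{for all }y\in\X,\label{eq:any}\\
\ip{g^t}{x^t-x^*}&\ge\kappa D_p(x^*,x^t)-W/(t\eta_t).\label{eq:nash}
\end{align}
\end{lem}

\begin{proof}
Condition on the past and drop the superscript $t$. Let $\sigma=\delta_t\max_i\|A_i\|$. Since $A_i^{-2}\succeq\nabla^2h(x_i)$, Lemma~\ref{lem:barrier}(i) gives $x_i+A_iw\in\X_i$ for $\|w\|\le1$. In particular $\sigma\le\delta_tB\le B$.

Let $z$ be uniform on the unit sphere and $w$ uniform in the unit ball. The divergence theorem gives $d\,\EE[\phi(z)z]=\EE[\nabla\phi(w)]$ for $C^1$ functions $\phi$. Applying it to $\phi(w)=c_i(x_i+\delta_tA_iw,\hat x_{-i})$, with $\hat x_{-i}$ held fixed, shows that $g_i=\EE F_i(x_i+\delta_tA_iw,\hat x_{-i})$. Therefore
\begin{equation}\label{eq:bias}
\|g_i-\EE\tilde F_i\|\le\ell_i\sigma,\qquad\text{where }\tilde F_i=F_i(x_i,\hat x_{-i}).
\end{equation}
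Convexity of $c_i(\cdot,\hat x_{-i})-\kappa p$ and $c_i\in[0,1]$ give $\langle\tilde F_i,x_i-y_i\rangle\ge\kappa D_p(y_i,x_i)-1$. Together with \eqref{eq:bias}, this proves \eqref{eq:any}.

For \eqref{eq:nash}, let $H=F-\kappa\nabla p$ and $r_i=\|x_i-x_i^*\|$. Monotonicity of $H$ in the $i$th block implies $\kappa\nabla^2p\preceq\ell_iI$. Thus $\kappa\mu\le\ell_i$, and $H_i$ is $2\ell_i$-Lipschitz in the action of player $i$. Monotonicity of $H$ between $\hat x$ and $x^*$, together with \eqref{eq:vi}, gives
\[
\sum_i\ip{H_i(\hat x)+\kappa\nabla p(x_i^*)}{\hat x_i-x_i^*}\ge0.
\]
Replace $H_i(\hat x)$ by $H_i(x_i,\hat x_{-i})=\tilde F_i-\kappa\nabla p(x_i)$. This changes the $i$th term by at most $2\ell_i\sigma(r_i+\sigma)$. The new vector is independent of $\hat x_i$, whose mean is $x_i$. Taking expectations and using \eqref{eq:bias}, we obtain
\[
\ip g{x-x^*}\ge\kappa\ip{\nabla p(x)-\nabla p(x^*)}{x-x^*}-\sum_i\ell_i\sigma(3r_i+2\sigma).
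\]
The inner product on the right equals $D_p(x^*,x)+D_p(x,x^*)$, and $D_p(x,x^*)\ge\frac\mu2\sum_ir_i^2$. It remains to check that
\[
e:=\sum_i\left(3\ell_i\sigma r_i+2\ell_i\sigma^2-\tfrac12\kappa\mu r_i^2\right)\le\frac W{t\eta_t}.
\]
If $\mu=0$, then $e\le5LB^2\delta_t$ and $t\eta_t\delta_t=1/(2d)$, which gives the bound. If $\mu>0$, maximizing over each $r_i$ and using $\kappa\mu\le\ell_i$ gives $e\le7L^2\sigma^2/(\kappa\mu)$. Finally, $A_i^{-2}\succeq\lambda_t\mu I$ gives $\sigma^2\le1/(\mu t\eta_t)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

All action sets in this appendix are $[-1,1]$, with the barrier $h(x)=-\log(1-x^2)$ and $\nu=1$.

\paragraph{Part (i)}
Take $c_1=c_2=(x_1+x_2)^2/4$, $p(x)=x^2/2$ and $\kappa=1/2$. The game is monotone, and $c_i-\kappa p$ is affine in $x_i$. Both $x^*=(1,-1)$ and $-x^*$ are equilibria. But $D_p(x^*,x)+D_p(-x^*,x)\ge2$ for every $x$, so convergence fails for at least one of them.

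\paragraph{An escape estimate}
The other two parts have one player with cost $c=1/2+\kappa p$. Here $p$ is convex, $p(0)=p'(0)=0$, $p\le1/2$, $p''\le4$ and $\kappa\le1$. Assumptions~\ref{a:game} and \ref{a:curv} hold, and $x^*=0$.

Let $T\to\infty$. All estimates below are uniform over $T\le t\le2T$, and $\EE_t$ denotes expectation given the past. For a scale $\Theta\ge1$, put $\theta_t=(h'(x^t)+\kappa\lambda_{t-1}p'(x^t))/\Theta$ and $\Delta_t=\theta_{t+1}-\theta_t$. The first-order condition of the update and $c\in[1/2,1]$ give
\begin{equation}\label{eq:dual}
\Theta\Delta_t=\kappa(\lambda_t-\lambda_{t-1})p'(x^t)-\eta_t\hat g^t,\qquad
(\eta_t\hat g^t)^2\asymp\frac{(A^t)^{-2}}T,
\end{equation}
where $\lambda_t-\lambda_{t-1}=O(\eta_t)$. Since $h''\le2+2(h')^2$ and $|h'(x^t)|\le\Theta|\theta_t|$, we have $|\Delta_t|=o(1)(1+|\theta_t|)$. Also, $\theta_t=0$ forces $x^t=0$ and then $\theta_{t+1}\ne0$.

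\medskip\noindent\textbf{Claim.}
\emph{Let $Tv\to\infty$. Suppose that on $\{|\theta_t|\le4\}$ we have $\EE_t\Delta_t=O(1/T)$ and $\EE_t\Delta_t^2=O(v)$, and also $\EE_t\Delta_t^2=\Omega(v)$ unless $\theta_t=0$. Then $\Pr(|\theta_t|>1)=\Omega(1)$ for some $t\in[T,2T]$.}

\begin{proof}
Fix a smooth $\psi$ that equals $\theta^2$ on $[-2,2]$ and vanishes outside $[-3,3]$. For large $T$, a step from $[-1,1]$ stays in $[-2,2]$, and a step from outside $[-4,4]$ stays outside $[-3,3]$. Taylor's formula gives constants $C_1,C_2>0$ such that
\[
\EE_t\psi(\theta_{t+1})-\psi(\theta_t)\ge C_1v\,\mathbf 1\{\theta_t\ne0\}-C_2v\,\mathbf 1\{|\theta_t|>1\}-C_2/T.
\]
Take expectations and sum over $T\le t<2T$. The left side stays bounded, and at least $(T-1)/2$ of the $\theta_t$ are nonzero. Hence $\sum_t\Pr(|\theta_t|>1)\ge\Omega(T)-O(1/v)=\Omega(T)$.
\end{proof}

\paragraph{Part (ii)}
Take $p(x)=x^2/2$, $\mu=\zeta=1$, $\kappa=T^{-1/3}$ and $\Theta=\kappa\lambda_{T-1}/8\asymp T^{1/6}$. If $|\theta_t|\le4$, then $|x^t|\le1/2$ and $(A^t)^{-2}\asymp T^{1/2}$. Moreover $\EE_t\hat g^t=\kappa x^t$. By \eqref{eq:dual}, the claim applies with $v=T^{-5/6}$.

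Since $|\theta_t|=O(|x^t|)$ when $|x^t|\le1/2$, we get $\EE D_p(0,x^t)=\Omega(1)$ for some $t\in[T,2T]$. With $L=\kappa$ and $B=C_p=2$, a universal constant in \eqref{eq:printed} would instead give $O(T^{-1/6}\log T)$.

\paragraph{Part (iii)}
Take $\kappa=1$ and start from $p(x)=x^4/4$. Because $z^t=\pm1$, only finitely many points can occur in a given number of rounds. We add narrow spikes to $p''$ at these points, in stages. At each stage $p$ equals $x^4/4$ near $0$ and near $\pm1$, and a finite set $S$, initially empty, is protected from further change.

Choose $T$ large, and put $r=T^{-1/20}$ and $\beta=1/\log T$. We may assume that $p=x^4/4$ on $[-2r,2r]$ and that this interval contains no nonzero point of $S$. Consider a \emph{modified run}, in which $A^t$ is computed with $p''(x^t)+\beta$ in place of $p''(x^t)$ whenever $0<|x^t|\le r$. Equation~\eqref{eq:dual} and the claim hold for this run too.

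Take $\Theta=\lambda_{T-1}r^3/4\asymp T^{1/10}$. If $|\theta_t|\le4$, then $|x^t|\le r$. The sampling radius is at most $T^{-1/4}\le r$, so $\EE_t\hat g^t$, which is an average of $p'$, is $O(r^3)$. Also $(A^t)^{-2}\asymp\beta T^{1/4}$, except at $x^t=0$, where it is smaller. The claim thus applies with $v=\beta T^{-19/20}$.

For $|x^t|\le r$ we have $|\theta_t|=o(1)+O(|x^t|^3/r^3)$, so $|\theta_t|>1$ forces $|x^t|=\Omega(r)$. The function $D_p(0,x)$ is nondecreasing as $x$ moves away from $0$, and it equals $3x^4/4$ on $[-r,r]$. For $T$ large enough, some $t\in[T,2T]$ therefore has
\begin{equation}\label{eq:slow}
\EE D_p(0,x^t)=\Omega(T^{-1/5})\ge t^{-2/9}.
\end{equation}

We now turn the modified run into a true run. Add to $S$ all its possible iterates and played points through round $2T$. For each $b\in S$ with $0<|b|\le r$, add to $p$ a $C^2$ function $q_b$ with
\[
q_b(b)=q_b'(b)=0,\qquad q_b''(b)=\beta,\qquad -b^2\le q_b''\le\beta.
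\]
Choose the supports to be disjoint, to lie within $|b|/3$ of $b$, and to contain no other point of $S$. To construct $q_b$, integrate twice from $b$ a tent of height $\beta$ centered at $b$, and multiply by a fixed cutoff equal to one near $b$. The error that the cutoff causes in $q_b''$ lies away from the tent and tends to zero with the tent's width.

The new $p$ is convex, because $3x^2\ge b^2$ on the support of $q_b$. It still satisfies $p''\le4$ and $p\le1/4$. On $S$, the values of $p$ and $p'$ are unchanged, while $p''$ takes the modified values. Through round $2T$, the true run for the new $p$ and $c=1/2+p$ is thus the modified run, and it satisfies \eqref{eq:slow}.

Repeat this with $T\to\infty$. The supports are disjoint and $|q_b''|\le\beta\to0$, so the functions converge in $C^2$. Later stages leave $p$, $p'$ and $p''$ unchanged on $S$. The limit therefore satisfies \eqref{eq:slow} for infinitely many $t$. \qed

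\end{document}
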